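# Decomposition of games: from classes of decompositions to single rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdou, Pnevmatikos, Scarsini and Venel split finite games into potential, harmonic and nonstrategic components. They obtain commutation with game transformations by moving within a parametrized class of decompositions. We replace the class by single nonlinear rules. Our main rule commutes with relabelings and with the addition of nonstrategic games and of duplicate or redundant strategies. On games where no player is always indifferent, it also commutes with changes of the players' utility units. Its harmonic component vanishes exactly on the weighted potential games, and its potential component exactly on the games that are harmonic for some strategy weights. Among games where no player is always indifferent, it is continuous, up to nonstrategic games, wherever a rule with these two vanishing properties can be. A second rule commutes with duplications and, on generic games, with scalings that depend on the opponents' strategies. No rule commutes both with these scalings and with the addition of redundant strategies, even on generic games.

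## 1. Introduction

In a potential game all incentives derive from one function, whereas in a harmonic game they run in cycles. Candogan et al. (2011) proved that every finite game is the sum of a game of each kind and of a nonstrategic game. Abdou et al. (2022), henceforth APSV, observed that this splitting depends on how the game is written down. Two of their variants of matching pennies show the difficulty. The first one, $g_\varepsilon$ with $0\le\varepsilon<1$, is

| | $L$ | $R$ |
|---|---|---|
| $U$ | $1,\,-1$ | $-1,\,1$ |
| $D$ | $-1,\,1$ | $1,\,-1$ |
| $D'$ | $-1+\varepsilon,\ 1-\varepsilon$ | $1-\varepsilon,\ -1+\varepsilon$ |

Matching pennies has no potential component. The game $g_0$ merely repeats one of its rows, and yet it has one. Deleting duplicates before decomposing repairs $g_0$, but creates a jump at $\varepsilon=0$. In the second variant, $\bar g$, the row player's stake in the first column is doubled:

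| | $L$ | $R$ |
|---|---|---|
| $U$ | $2,\,-1$ | $-1,\,1$ |
| $D$ | $-2,\,1$ | $1,\,-1$ |

Again a potential component appears.

APSV respond with a class of decompositions indexed by two systems of weights $(\mu,\gamma)$. When the game is transformed, the weights can be changed so that the components are transformed in the same way. This leaves open which weights to use for a given game, and the choice matters. With $\gamma\equiv1$, the potential component of $g_\varepsilon$ disappears for $\mu^1=(2-\varepsilon,1,1)/(4-\varepsilon)$ and $\mu^2=(1/2,1/2)$. That of $\bar g$ disappears for $\mu^1=(1,1)$ and $\mu^2=(1,2)$.

We ask whether one map, whose only input is the game, can take the place of the class. It should commute with the transformations. It should recognize potential and harmonic games, whatever their weights. It should also be continuous, even when arbitrarily many nearly redundant strategies are added.

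Our main result, Theorem 2.6, gives such a map for redundant strategies and changes of utility units. It assigns a zero potential component to every $g_\varepsilon$ and to $\bar g$. There are three qualifications. Commutation with changes of units and continuity are asserted when no player is always indifferent. Continuity is understood up to nonstrategic games. Finally, we exclude from the continuity statement the limits of weighted potential games that are not weighted potential, and likewise for harmonic games. At these limits every map that recognizes the two classes is discontinuous.

Theorem 2.7 treats duplications together with scalings that depend on the opponents' strategies, on generic games. Section 3 shows that the two theorems cannot be merged and that the maps cannot be linear. Thus classes of decompositions are needed if one insists on linearity.

### 1.1. Related literature

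The closest work is APSV, whose results we number as in the arXiv version. Their Theorem 2.11 is the decomposition theorem. Their Theorems 3.10, 3.15 and 3.22 make the class commute with scalings, with duplications and, for uniform $\gamma$, with the removal of redundant strategies. Their Remark 3.25 exhibits the jump described above.

Cheng et al. (2016) had allowed weights on players. Candogan et al. (2010) let such weights depend on the game in order to approximate it by a weighted potential game in the sense of Monderer and Shapley (1996). Sandholm (2010), Kalai and Kalai (2013), Hwang and Rey-Bellet (2020) and Legacci et al. (2024a) study other decompositions. The one of Kalai and Kalai, into a zero-sum and a common-interest game, is unaffected by redundant strategies. The games that are harmonic for some weights are the subject of the learning results of Legacci et al. (2024b) and Lazarsfeld et al. (2026). We know of no earlier decomposition that recognizes this whole class.

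Balduzzi et al. (2018) and Marris et al. (2025) construct ratings of strategies that are unaffected by duplicates. Berriaud and Wattenhofer (2025) study weights on metric spaces that are robust to approximate duplicates. Removing scalings by normalizing payoffs is a familiar step; see Marris et al. (2023).

Our proofs use the expansion of Hoeffding (1948), which is related to Sandholm's decomposition, and penalties in the manner of Tikhonov regularization. They also need a continuous, isometry-invariant center for convex sets. One could take barycenters of the measures constructed by Ishiki (2026), so we claim no novelty for the existence of such a center. We give a direct proof, borrowing the idea of repeated shrinking from Brodskii and Milman (1948).

### 1.2. Structure of the paper

Section 2 defines decomposition rules and states the existence theorems. Section 3 identifies requirements that no rule can meet. The proofs are collected in Appendix A.

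## 2. Game transformations and decomposition rules

### 2.1. Notation and definitions

Fix a number $n\ge2$ of players. A game $g=(g^1,\dots,g^n)$ is a vector of real functions on $S=\prod_iS^i$, where $2\le|S^i|<\infty$. These games form a vector space $\mathcal G_S$. Pure strategies are identified with the vertices of the simplex $\Delta(S^i)$, and functions on $S$ are extended multilinearly. For a function or a tuple of functions, $\|\cdot\|$ is the largest absolute value. Put
$$\omega^i_g(s^{-i})=\max_{s^i}g^i(s)-\min_{s^i}g^i(s),\qquad |g|_i=\|\omega_g^i\|,\qquad |g|=\max_i|g|_i .$$
The game is *nonstrategic* if $|g|=0$. It is *essential* if $|g|_i>0$ for all $i$, and *regular* if all the functions $\omega^i_g$ are strictly positive. The last two conditions define open sets of full measure.

A *measure vector* $\mu$ consists of strictly positive measures $\mu^i$ on $S^i$. We write $m^i=\mu^i(S^i)$ and $\bar\mu^i=\mu^i/m^i$. A *co-measure vector* $\gamma$ consists of functions $\gamma^i:S^{-i}\to(0,\infty)$. It is *constant* if each $\gamma^i$ is a number, which may depend on $i$. For $\nu\in\prod_i\mathbb R^{S^i}$ we set
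$$(\gamma\cdot g)^i(s)=\gamma^i(s^{-i})g^i(s),\qquad \operatorname{div}_\nu g(s)=\sum_i\sum_{t^i\in S^i}\nu^i(t^i)\big(g^i(s)-g^i(t^i,s^{-i})\big).$$

**Definition 2.1.** A game $g$ is

- (a) *$\mu$-normalized* if $g^i(\bar\mu^i,s^{-i})=0$ for all $i$ and $s^{-i}$;
- (b) *$\gamma$-potential* if there is $\Psi:S\to\mathbb R$ such that, for each $i$, the function $\gamma^ig^i-\Psi$ does not depend on $s^i$;
- (c) *$(\mu,\gamma)$-harmonic* if $\operatorname{div}_\mu(\gamma\cdot g)=0$.

Let $\mathsf{PG}\subset\mathsf{WPG}\subset\mathsf{GPG}$ be the games that are $\gamma$-potential for $\gamma\equiv1$, for some constant $\gamma$, and for some $\gamma$, respectively. Thus $\mathsf{WPG}$ is the class of weighted potential games. Let $\mathsf{HG}$ be the games that are $(\mu,1)$-harmonic for some $\mu$. Allowing a constant $\gamma$ does not enlarge $\mathsf{HG}$, since then
$$\operatorname{div}_{\mu/\gamma}(\gamma\cdot g)=\operatorname{div}_\mu g,\qquad\text{where }\mu/\gamma=(\mu^i/\gamma^i)_i. \tag{2.1}$$

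**Theorem 2.2** (APSV, Theorem 2.11)**.** *Given $(\mu,\gamma)$, every game is in a unique way the sum of a $\mu$-normalized $\gamma$-potential game, a $\mu$-normalized $(\mu,\gamma)$-harmonic game and a nonstrategic game.*

We denote this triple by $Z_{\mu,\gamma}(g)$, and write $Z_\mu=(P_\mu,H_\mu,N_\mu)$ when $\gamma\equiv1$. Operations on triples are performed componentwise. By uniqueness,
$$Z_{\mu,\gamma}(g)=\gamma^{-1}\cdot Z_\mu(\gamma\cdot g). \tag{2.2}$$

### 2.2. Rules, commutation and stability

An *expansion* $\pi$ of $S$ consists of finite sets $\check S^i$ and maps $\pi^i:\check S^i\to\Delta(S^i)$ whose ranges contain all pure strategies. It turns $g\in\mathcal G_S$ into $\pi^*g=g\circ\pi\in\mathcal G_{\check S}$. This relabels the strategies and adds any number of redundant ones. An expansion that takes only pure values is a *duplication*. In particular, relabelings are duplications.

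**Definition 2.3.** A *rule* $\zeta=(P,H,N)$ assigns to every $n$-player game $g$ a triple that equals $Z_{\mu,\gamma}(g)$ for some $(\mu,\gamma)$ depending on $g$. The rule is *weighted* if $\gamma$ can always be taken constant, and *exact* if one can always take $\gamma\equiv1$. At a game $g$, the rule *commutes* with

- (a) pseudo-translations, if $\zeta(g+f)=\zeta(g)+(0,0,f)$ for all nonstrategic $f$;
- (b) expansions (duplications), if $\zeta(\pi^*g)=\pi^*\zeta(g)$ for all expansions (duplications) $\pi$;
- (c) scalings (constant scalings), if $\zeta(\beta\cdot g)=\beta\cdot\zeta(g)$ for all (constant) co-measure vectors $\beta$.

When no game is mentioned, commutation is meant at every game. Read from right to left, (b) also covers the removal of duplicate or redundant strategies.

**Definition 2.4.** A sequence $(g_k,\pi_k)$ *approaches* $g\in\mathcal G_S$ if $\pi_k$ is an expansion of $S$, the game $g_k$ has the strategy sets of $\pi_k^*g$, and $\|g_k-\pi_k^*g\|\to0$. A rule is *stable* at $g$ if
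$$\|\zeta(g_k)-\pi_k^*\zeta(g)\|\to0$$
for all such sequences. It is *strategically stable* at $g$ if this holds with $|\cdot|$ in place of $\|\cdot\|$. We add the words *under duplications* when only duplications $\pi_k$ are allowed.

Taking $\pi_k=\mathrm{Id}$ gives continuity and *strategic continuity*. Stability asks for more, because the size of $g_k$ need not be bounded.

### 2.3. A first existence result

**Theorem 2.5.** *There are rules $\zeta_0,\zeta_1,\zeta_2$ that commute with pseudo-translations and have the following properties.*

- (a) *$\zeta_0$ is exact, commutes with expansions, and is stable at every game.*
- (b) *$\zeta_1$ is weighted and commutes with expansions. At every essential game it is stable and commutes with constant scalings.*
- (c) *$\zeta_2$ commutes with duplications. At every regular game it is stable under duplications and commutes with all scalings.*

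Part (a) removes the jump described in the Introduction, with no restriction on the game. These three rules do not try to recognize the games in $\mathsf{HG}$ or $\mathsf{WPG}$. We now add that requirement.

### 2.4. Rules that recognize potential and harmonic games

For a class $\mathcal X$ of games, let $\overline{\mathcal X}$ be its closure, taken in each $\mathcal G_S$, and let $\operatorname{fr}\mathcal X=\overline{\mathcal X}\setminus\mathcal X$. Our classes are semialgebraic. Hence $\operatorname{fr}\mathcal X$ has smaller dimension than $\mathcal X$ (Bochnak et al., 1998, Proposition 2.8.13), and in particular it is a null set.

**Theorem 2.6.** *There is a weighted rule $(P,H,N)$ with the following properties.*

- (a) *It commutes with pseudo-translations and expansions at every game, and with constant scalings at every essential game.*
- (b) *$H(g)=0$ if and only if $g\in\mathsf{WPG}$, and $P(g)=0$ if and only if $g\in\mathsf{HG}$.*
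- (c) *It is strategically stable at every essential game outside $\operatorname{fr}\mathsf{WPG}\cup\operatorname{fr}\mathsf{HG}$. It is stable at every essential game outside $\overline{\mathsf{WPG}}\cup\overline{\mathsf{HG}}$.*

*No rule satisfying* (b) *is strategically continuous at any game in $\operatorname{fr}\mathsf{WPG}\cup\operatorname{fr}\mathsf{HG}$.*

By (b), a component of $g$ vanishes under this one rule as soon as it vanishes under some $(\mu,\gamma)$-decomposition with constant $\gamma$. Moreover $H(P(g))=P(H(g))=0$. Up to nonstrategic games, $P$ and $H$ are therefore complementary nonlinear projections onto $\mathsf{WPG}$ and $\mathsf{HG}$.

The weights that certify membership in these classes need not be unique, and they can degenerate near a game of the class. For this reason the proof does not make the weights continuous everywhere. It penalizes large weights, with a penalty that tends to zero near the class, and estimates the components directly.

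**Theorem 2.7.** *There is a rule $(P,H,N)$ with the following properties.*

- (a) *It commutes with pseudo-translations and duplications at every game, and with all scalings at every regular game.*
- (b) *$H(g)=0$ if and only if $g\in\mathsf{GPG}$.*
- (c) *It is strategically stable under duplications at every regular game outside $\operatorname{fr}\mathsf{GPG}$.*

*No rule satisfying* (b) *is strategically continuous at any game in $\operatorname{fr}\mathsf{GPG}$.*

The rules are obtained by a limiting construction. We claim neither uniqueness nor an efficient algorithm.

## 3. Incompatibilities between rules and game transformations

### 3.1. Linearity and indifferent players

Our rules have to be nonlinear, and some games have to be excluded from the statements about scalings.

**Proposition 3.1.** (a) *If a rule commutes with duplications, then $H$ fails to be additive on some $\mathcal G_S$.*

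(b) *No rule commutes with constant scalings at every game.*

### 3.2. Scalings and redundant strategies

General scalings and redundant strategies are incompatible at almost every large game. No change of weights can repair this, because the transformed potential component is not potential for any weights.

**Theorem 3.2.** *Let every player have $q\ge2n+4$ strategies. For almost every $g\in\mathcal G_S$ and every $(\mu,\gamma)$, the first component $p$ of $Z_{\mu,\gamma}(g)$ satisfies $\pi^*(\beta\cdot p)\notin\mathsf{GPG}$ for some co-measure vector $\beta$ and some expansion $\pi$. Consequently, no rule commutes with both scalings and expansions at all regular games.*

Combining this with Theorem 2.5 gives a complete answer on regular games.

**Corollary 3.3.** *Choose any collection among pseudo-translations, duplications, expansions, constant scalings and scalings. Some rule commutes with the whole collection at all regular games if and only if the collection does not contain both expansions and scalings. The rule can then be taken continuous at all regular games.*

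### 3.3. Recognition of harmonic games

The word "strategically" cannot in general be deleted from Theorem 2.6(c). Nor can Theorem 2.7 be extended to recognize all $(\mu,\gamma)$-harmonic games.

**Proposition 3.4.** (a) *For $n=4$, there is an essential game in $\mathsf{HG}$ at which $N$ is discontinuous for every weighted rule with $P=0$ on $\mathsf{HG}$.*

(b) *For $n=5$, there is a regular game $g$ that is $(\mu,\gamma)$-harmonic for some $(\mu,\gamma)$, but has $P(g)\ne0$ under every rule that commutes with relabelings.*

## Appendix A. Proofs

An expansion $\pi$ acts on signed measures by $(\pi\nu)^i=\sum_{s^i}\nu^i(s^i)\pi^i(s^i)$. It has a *section* $\iota$, that is, maps $\iota^i:S^i\to\check S^i$ with $\pi^i(\iota^i(s^i))=s^i$. Hence $\pi$ preserves masses and maps the nonnegative vectors onto the nonnegative vectors. It also maps the measure vectors onto the measure vectors: to lift $\mu$, lift $\mu-\eta\pi\mathbf 1$ for small $\eta>0$ and add $\eta\mathbf 1$. By multilinearity, $\|\pi^*g\|=\|g\|$ and $|\pi^*g|_i=|g|_i$.

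We write $\operatorname{dist}(g,\mathcal X)=\inf_{h\in\mathcal X}|g-h|$ and $\|\nu\|_1=\sum_{i,s^i}|\nu^i(s^i)|$. The sequence with $(g_k,\pi_k)=(\pi^*g,\pi)$ for all $k$ is called *constant*. Convergence along constant sequences amounts to commutation with expansions.

### Proofs of Section 2.3

Given $\mu$, let $\Lambda^if(s)=f(\bar\mu^i,s^{-i})$ and $\Pi^i=\mathrm{Id}-\Lambda^i$. For a set $T$ of players, let $Q_T=\prod_{i\in T}\Pi^i\prod_{i\notin T}\Lambda^i$ and $m(T)=\sum_{i\in T}m^i$.

**Lemma A.1.** *We have $P^i_\mu(g)=\Pi^i\Psi$, $H^i_\mu(g)=\Pi^i(g^i-\Psi)$ and $N_\mu^i(g)=\Lambda^ig^i$, where*
$$\Psi=\sum_{T\ne\emptyset}\frac{Q_T\operatorname{div}_\mu g}{m(T)}=\sum_{T\neq\emptyset}\sum_{i\in T}\frac{m^i}{m(T)}Q_Tg^i. \tag{A.1}$$
*There is $K\ge1$, depending only on $n$, such that*
$$\begin{aligned}\|Z_\mu(g)\|&\le K\|g\|, & \|H_\mu(g)\|&\le K\operatorname{dist}(g,\mathsf{PG}),\\ \|P_\mu(g)\|&\le K|g|, & \|P_\mu(g)\|&\le K\|\operatorname{div}_\mu g\|/\min_im^i .\end{aligned}\tag{A.2}$$
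*The map $\operatorname{div}_\mu$ has rank $|S|-1$. Finally, $Z_\nu(\pi^*g)=\pi^*Z_{\pi\nu}(g)$ for every expansion $\pi$ and every measure vector $\nu$ on $\check S$.*

*Proof.* The $\Lambda^i$ are commuting projections. So the $Q_T$ sum to the identity, and $\Pi^iQ_T=Q_T\Pi^i$ equals $Q_T$ if $i\in T$ and $0$ otherwise. Thus $\mathcal L=\sum_im^i\Pi^i$ multiplies the range of $Q_T$ by $m(T)$.

Since $\operatorname{div}_\mu g=\sum_im^i\Pi^ig^i$, the two sums in (A.1) agree, $Q_\emptyset\operatorname{div}_\mu g=0$, and $\mathcal L\Psi=\operatorname{div}_\mu g$. The game $(\Pi^i(g^i-\Psi))_i$ is therefore normalized and harmonic. The game $(\Pi^i\Psi)_i$ is normalized with potential $\Psi$, and $(\Lambda^ig^i)_i$ is nonstrategic. Uniqueness gives the formulas. The range of $\operatorname{div}_\mu$ contains that of $\mathcal L$, so it is the hyperplane $\ker Q_\emptyset$.

For (A.2), use $\|Q_Tf\|\le2^n\|f\|$, the identity $Q_Tg^i=Q_T\Pi^ig^i$ for $i\in T$, the bound $\|\Pi^ig^i\|\le|g|$, and the fact that the linear map $H_\mu$ vanishes on $\mathsf{PG}$. The last claim follows from (A.1), because averaging $\pi^*f$ against $\nu^i$ is the same as averaging $f$ against $(\pi\nu)^i$ and then applying $\pi^*$. ∎

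We next measure how far a game distinguishes two weight vectors. Let $F^j(s,t^j)=g^j(s)-g^j(t^j,s^{-j})$, extended linearly in each of its $n+1$ arguments. Define seminorms by
$$\|\nu^i\|_g=\max\Big\{|\nu^i(S^i)|,\ \max_{j,\,t^j,\,s^{-i}}\big|F^j\big((\nu^i,s^{-i}),t^j\big)\big|\Big\},\qquad\|\nu\|_g=\max_i\|\nu^i\|_g .$$
They are unchanged by pseudo-translations of $g$. Since $F^j$ is antisymmetric in $s^j$ and $t^j$, we have:

$(*)$ If all arguments of $F^j$ are mixed strategies and one of them changes from $y$ to $y'$, then $F^j$ changes by at most $\|y-y'\|_g$.

Moreover $\operatorname{div}_\nu g(s)=\sum_iF^i(s,\nu^i)$, and the functions $F^j$ of $\pi^*g$ are those of $g$ composed with $\pi$. This gives
$$\|\operatorname{div}_\nu g\|\le n\|\nu\|_g,\qquad\|\operatorname{div}_\nu g\|\le|g|\,\|\nu\|_1,\qquad \operatorname{div}_\nu\pi^*g=\pi^*\operatorname{div}_{\pi\nu}g. \tag{A.3}$$
It also gives $\|\nu\|_{\pi^*g}=\|\pi\nu\|_g$, whence, for $h\in\mathcal G_{\check S}$,
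$$\big|\,\|\nu\|_h-\|\pi\nu\|_g\big|\le|h-\pi^*g|\,\|\nu\|_1 . \tag{A.4}$$

**Lemma A.2.** *Let $(g_k,\pi_k)$ approach $g$, and let $\mu_k,\mu$ be measure vectors with $\|\pi_k\mu_k-\mu\|_g\to0$. Then $\|Z_{\mu_k}(g_k)-\pi_k^*Z_\mu(g)\|\to0$.*

*Proof.* Put $\nu_k=\pi_k\mu_k$. By Lemma A.1,
$$\|Z_{\mu_k}(g_k)-\pi_k^*Z_{\nu_k}(g)\|\le K\|g_k-\pi_k^*g\|\to0.$$
It remains to show that $Z_{\nu_k}(g)\to Z_\mu(g)$. The masses of $\nu_k$ converge to those of $\mu$, so $\|\bar\nu_k^i-\bar\mu^i\|_g\to0$. Now $\Lambda^ig^i(s)=g^i(s)-F^i(s,\bar\mu^i)$. For $i\in T$, the number $Q_Tg^i(s)$ is a signed sum of terms $F^i(z,\bar\mu^i)$ with $z^j\in\{s^j,\bar\mu^j\}$. The claim follows from $(*)$ and (A.1). ∎

A *body* is a nonempty compact convex subset of a finite-dimensional real vector space equipped with a seminorm. In the next lemma $\|\cdot\|$ denotes this seminorm, and all distances refer to it. We write $C_k\to C$ *along* linear maps $\tau_k$ if, for some $\delta_k\to0$,

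- (i) $\big|\|u-v\|-\|\tau_ku-\tau_kv\|\big|\le\delta_k$ for all $u,v\in C_k$;
- (ii) the Hausdorff distance between $\tau_kC_k$ and $C$ is at most $\delta_k$.

The bodies $C_k$ may lie in different spaces.

**Lemma A.3.** *One can designate points of each body as its centers in such a way that:*

- (a) *every body has a center in its relative interior;*
- (b) *if $C_k\to C$ along $\tau_k$, then $\|\tau_kc_k-c\|\to0$ for all centers $c_k$ of $C_k$ and $c$ of $C$.*

*In particular, any two centers of a body are at distance zero.*

*Proof.* Let $\sigma_C$ be the support function of $C$. Call a linear form $\ell$ *admissible* if $|\ell|\le\|\cdot\|$. By separation, the Hausdorff distance between two bodies in one space is the largest difference of their support functions on admissible forms.

For $y\in C^p$, let $\bar y$ be its mean and let $\rho(y)=\max_{u\in C}\min_j\|u-y_j\|$. For $t\ge0$ and any linear form $\ell$, put
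$$\sigma^C_{p,t}(\ell)=\max\Big\{\ell(\bar y):y\in C^p,\ \rho(y)\le\min_{C^p}\rho+t\Big\}.$$
The function $\sum_{p\ge1}2^{-p}\int_0^1\sigma^C_{p,t}\,dt$ is finite, sublinear and at most $\sigma_C$. It is therefore the support function of a body $\Theta C\subset C$.

*Step 1: if $\ell$ is admissible and not constant on $C$, then $\sigma_{\Theta C}(\ell)<\sigma_C(\ell)$.* Let $a=\max_C\ell-\min_C\ell$. For $p$ large and $t\le a/4$, every feasible $y$ has $\rho(y)\le a/2$. Some $y_j$ is then within $a/2$ of a minimizer of $\ell$. Hence $\ell(\bar y)\le\sigma_C(\ell)-a/(2p)$, which proves the claim.

*Step 2: if $C_k\to C$ along $\tau_k$, then $\Theta C_k\to\Theta C$ along $\tau_k$.* Condition (i) passes to subsets. Write $\delta=\delta_k$, and call $u\in C_k$ and $v\in C$ related if $\|\tau_ku-v\|\le\delta$. Each point of either body is related to a point of the other. Passing to related points changes distances by at most $3\delta$, and hence changes $\rho(y)$ and $\min\rho$ by at most $3\delta$. For admissible $\ell$ we obtain
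$$\sigma^{C_k}_{p,t}(\ell\circ\tau_k)\le\sigma^C_{p,t+6\delta}(\ell)+\delta,\qquad\sigma^C_{p,t}(\ell)\le\sigma^{C_k}_{p,t+6\delta}(\ell\circ\tau_k)+\delta .$$
Each of the two functions of $t$ is nondecreasing and takes values in an interval of length $\operatorname{diam}C+2\delta$. Integrating and summing gives
$$|\sigma_{\Theta C_k}(\ell\circ\tau_k)-\sigma_{\Theta C}(\ell)|\le\delta+6\delta(\operatorname{diam}C+2\delta),$$
which proves (ii).

*Step 3: the centers.* The decreasing bodies $\Theta^lC$ converge to their intersection $C^\infty$. By Step 2 they also converge to $\Theta C^\infty$. By Step 1, every admissible form is constant on $C^\infty$. Thus $\operatorname{diam}\Theta^lC\to0$. The centers of $C$ are defined to be its points at distance zero from $C^\infty$.

Consider the quotient by the null space of the seminorm. By Step 1, the image of $\Theta C$ lies in the relative interior of the image of $C$. That relative interior is the image of the relative interior of $C$, and (a) follows.

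For (b), fix $l$. By Step 2, $\Theta^lC_k\to\Theta^lC$. The points $c_k$ and $c$ are at distance zero from these bodies. Using (i) for $C_k$, we get $\limsup_k\|\tau_kc_k-c\|\le\operatorname{diam}\Theta^lC$. Let $l\to\infty$. ∎

*Proof of Theorem 2.5(a).* Let $x(g)$ be a completely mixed center of $\prod_i\Delta(S^i)$ for the seminorm $\|\cdot\|_g$. Set $\zeta_0(g)=Z_{x(g)}(g)$.

Let $(g_k,\pi_k)$ approach $g$. Then $\pi_k$ maps the mixed profiles of $g_k$ onto those of $g$, and (A.4) gives condition (i). Whichever centers are chosen, Lemma A.3 yields
$$\|\pi_kx(g_k)-x(g)\|_g\to0. \tag{A.5}$$
Lemma A.2 now gives stability. Constant sequences show that $\zeta_0$ does not depend on the choice of centers and commutes with expansions. It commutes with pseudo-translations because these preserve $\|\cdot\|_g$. ∎

Scalings are handled by normalization. We use two co-measure vectors, with the convention that $1/0$ is replaced by $1$:
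$$\text{(I)}\quad\kappa_g^i=1/|g|_i,\qquad\qquad\text{(II)}\quad\kappa_g^i(s^{-i})=1/\omega^i_g(s^{-i}).$$

**Lemma A.4.** *Let $\xi$ be a rule that commutes with pseudo-translations. Then $\zeta(g)=\kappa_g^{-1}\cdot\xi(\kappa_g\cdot g)$ is also such a rule.*

*In case* (I), *suppose that $\xi$ is weighted and commutes with expansions. Then $\zeta$ has these two properties. At an essential game $g$, it commutes with constant scalings, and it is stable, or strategically stable, if $\xi$ is so at $\kappa_g\cdot g$.*

*In case* (II), *suppose that $\xi$ commutes with duplications. Then so does $\zeta$. At a regular game $g$, it commutes with all scalings and inherits in the same way either form of stability under duplications.*

*Proof.* By (2.2), $\kappa^{-1}\cdot Z_{\mu,\gamma}(\kappa\cdot g)=Z_{\mu,\gamma\kappa}(g)$. So $\zeta$ is a rule, and it is weighted if $\gamma$ and $\kappa$ are constant. Pseudo-translations preserve $\kappa_g$, and scalings preserve nonstrategic games.

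For the expansions allowed in each case, $\kappa_{\pi^*g}=\kappa_g\circ\pi$ and $\pi^*(\kappa_g^{\pm1}\cdot h)=(\kappa_g^{\pm1}\circ\pi)\cdot\pi^*h$. For the games and scalings allowed, $\kappa_{\beta\cdot g}=\kappa_g/\beta$. The commutation claims follow.

At these games, $\|\kappa_{g_k}^{\pm1}-\kappa_g^{\pm1}\circ\pi_k\|\to0$ along every allowed sequence approaching $g$. Hence $(\kappa_{g_k}\cdot g_k,\pi_k)$ approaches $\kappa_g\cdot g$, and the stability claims follow. ∎

*Proof of Theorem 2.5(b) and (c).* Apply the two cases of Lemma A.4 to $\zeta_0$. ∎

### Proofs of Section 2.4

To a game $g$ and a class $\mathcal X\in\{\mathsf{HG},\mathsf{WPG},\mathsf{GPG}\}$ we attach a polyhedron $D$ in a seminormed space, a residual $R$, a penalty $b$ and a number $d(g)$.

- For $\mathsf{HG}$, the set $D$ is the nonnegative orthant of $\prod_i\mathbb R^{S^i}$, with the seminorm $\|\cdot\|_g$, and
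$$R(u)=\|\operatorname{div}_{x(g)+u}g\|,\qquad b(u)=\|u\|_1,\qquad d(g)=\inf_\mu\|P_\mu(g)\|.$$
By (A.3), $R$ does not depend on the choice of the center $x(g)$.

- For $\mathsf{WPG}$, we take $D=[1,\infty)^n$, with the maximum norm, and
$$R(u)=\operatorname{dist}(u\cdot g,\mathsf{PG}),\qquad b(u)=\|u\|,\qquad d(g)=\operatorname{dist}(g,\mathsf{WPG}).$$

- For $\mathsf{GPG}$, equip $S^{-i}$ with the pseudometric $\theta_g(s^{-i},t^{-i})=\max_{j\ne i}\|s^j-t^j\|_g$. The set $D$ consists of the co-measure vectors $u\ge1$ that take equal values at points at distance zero. We use the maximum norm. Let $L(u)$ be the least common Lipschitz constant of the $u^i$, and put
$$R(u)=\operatorname{dist}(u\cdot g,\mathsf{PG}),\qquad b(u)=\|u\|+L(u),\qquad d(g)=\operatorname{dist}(g,\mathsf{GPG}).$$
In this case all expansions below are understood to be duplications.

Pseudo-translations change none of these data. The penalty is convex and continuous on $D$, with compact sublevel sets. The residual is a seminorm composed with an affine map. Affine images of polyhedra are closed, so $R$ attains a minimum $r(g)$ on $D$.

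**Lemma A.5.** *We have $r(g)=0$ if and only if $g\in\mathcal X$, and $d(g)=0$ if and only if $g\in\overline{\mathcal X}$. Moreover, $d(\pi^*g)=d(g)$ and $|d(g)-d(h)|\le K|g-h|$. Expansions also preserve $\operatorname{dist}(\cdot,\mathsf{PG})$.*

*Proof.* Clearly $r(g)=0$ implies $g\in\mathcal X$. Conversely, if $\operatorname{div}_\mu g=0$, a large multiple of $\mu$ has the form $x(g)+u$ with $u\ge0$. If $\gamma\cdot g\in\mathsf{PG}$ with $\gamma$ constant, a large multiple of $\gamma$ lies in $D$.

Now let $g$ be $\gamma$-potential for a general $\gamma$, with potential $\Psi$. Let $\varrho$ send each pure strategy to a fixed representative of the pure strategies at $\|\cdot\|_g$-distance zero from it. By $(*)$, $F^i(s,t^i)=F^i(\varrho s,\varrho t^i)$. Hence $g$ is $(\gamma\circ\varrho)$-potential with potential $\Psi\circ\varrho$, and a large multiple of $\gamma\circ\varrho$ lies in $D$.

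For $\mathsf{HG}$, the invariance of $d$ and the Lipschitz bound follow from Lemma A.1, since $\pi$ maps measure vectors onto measure vectors. The function $d$ vanishes on $\mathsf{HG}$, hence on its closure. Conversely, $g-P_\mu(g)\in\mathsf{HG}$ for all $\mu$, so $d(g)=0$ implies $g\in\overline{\mathsf{HG}}$.

The classes $\mathsf{PG}$, $\mathsf{WPG}$ and $\mathsf{GPG}$ are preserved by the allowed expansions and by restriction to a section. Neither operation increases $|\cdot|$, so the distances to these classes are invariant. They are $1$-Lipschitz. Finally, the classes are preserved by pseudo-translations, and every game $f$ is within $|f|$ in norm of a nonstrategic game. So the distances vanish exactly on the closures. ∎

Put $\lambda=d(g)$ if $d(g)>0$, and $\lambda=r(g)$ otherwise. Then $\lambda=0$ exactly when $g\in\mathcal X$. With $\phi=R+\lambda b$, define the body
$$C(g)=\begin{cases}\{u\in D:\phi(u)\le\min_D\phi+\lambda\}&\text{if }\lambda>0,\\ \operatorname{argmin}\{b(u):u\in D,\ R(u)=0\}&\text{if }\lambda=0.\end{cases}$$
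Let $u_{\mathcal X}(g)$ be a center of $C(g)$.

When $(g_k,\pi_k)$ approaches $g$, we index the data of $g_k$ by $k$ and fix sections $\iota_k$. We let $\tau_ku$ be $\pi_ku$ for $\mathsf{HG}$, $u$ for $\mathsf{WPG}$, and $u\circ\iota_k$ for $\mathsf{GPG}$.

**Lemma A.6.** *Let $(g_k,\pi_k)$ approach $g$.*

- (a) *If $g\notin\overline{\mathcal X}$, or if the sequence is constant, then $\tau_ku_{\mathcal X}(g_k)\to u_{\mathcal X}(g)$ in the seminorm of $D$, and $b_k(u_{\mathcal X}(g_k))$ is bounded.*
- (b) *If $g\in\mathcal X$, then $R_k(u_{\mathcal X}(g_k))\to0$.*

*Proof.* Let $\varepsilon_k=|g_k-\pi_k^*g|$. We first establish three facts.

1. For each $M$, uniformly on $\{u\in D_k:b_k(u)\le M\}$, we have $R_k(u)-R(\tau_ku)\to0$, and $\tau_k$ changes distances by $o(1)$.
2. If $u_k\in D_k$ and $b_k(u_k)$ is bounded, then the coordinates of $\tau_ku_k$ are bounded. Along any subsequence on which they converge to some $u$, we have $u\in D$ and $b(u)\le\liminf b_k(u_k)$.
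3. Every $u\in D$ has, for large $k$, *lifts* $v_k\in D_k$ with $\tau_kv_k=u$ and $b_k(v_k)\to b(u)$.

For $\mathsf{HG}$, the map $\pi_k$ sends $D_k$ onto $D$ and preserves the penalty. This gives facts 2 and 3. By (A.3),
$$|R_k(u)-R(\pi_ku)|\le(n+M)\varepsilon_k+n\|\pi_kx(g_k)-x(g)\|_g .$$
Fact 1 then follows from (A.4) and (A.5). For $\mathsf{WPG}$, the three facts follow from $|R_k(u)-R(u)|\le M\varepsilon_k$.

For $\mathsf{GPG}$, (A.4) gives $|\theta_{g_k}(s,t)-\theta_g(\pi_ks,\pi_kt)|\le2\varepsilon_k$ for all subprofiles $s,t$. Hence, for $u\in D_k$,
$$\|u-(\tau_ku)\circ\pi_k\|\le2\varepsilon_kb_k(u). \tag{A.6}$$
So $\tau_k$ changes distances by at most $4M\varepsilon_k$, and $|R_k(u)-R(\tau_ku)|\le M\varepsilon_k(1+2|g|)$. This is fact 1. Fact 2 follows by passing to the limit in
$$|(\tau_ku_k)^i(s)-(\tau_ku_k)^i(t)|\le L_k(u_k)\big(\theta_g(s,t)+2\varepsilon_k\big).$$
For fact 3 take $v_k=u\circ\pi_k$. Its values differ only at pairs with $\theta_g(\pi_ks,\pi_kt)>0$. On these pairs $\theta_{g_k}(s,t)/\theta_g(\pi_ks,\pi_kt)\to1$ uniformly, because $\theta_g$ takes finitely many values.

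(a) For a constant sequence all the errors above vanish. Then $\tau_k$ maps $D_k$ onto $D$ and preserves residuals, penalties and distances. By Lemma A.5, $\lambda_k=\lambda$. Therefore $\tau_kC(g_k)=C(g)$, and Lemma A.3 applies.

Suppose that $g\notin\overline{\mathcal X}$. By Lemma A.5, $\lambda_k\to\lambda>0$. Lifting a minimizer of $\phi$ gives $\limsup\min\phi_k\le\min\phi$. Hence the penalties $b_k$ are uniformly bounded on the bodies $C(g_k)$. Facts 1 and 2, applied to minimizers of $\phi_k$, now give $\min\phi_k\to\min\phi$. Applied to arbitrary $u_k\in C(g_k)$, they show that $\tau_ku_k$ is bounded and has all its cluster points in $C(g)$.

Conversely, by facts 1 and 3, each $u\in D$ with $\phi(u)<\min\phi+\lambda$ belongs to $\tau_kC(g_k)$ for large $k$. By convexity, such points are dense in the compact set $C(g)$. Thus $\tau_kC(g_k)$ converges to $C(g)$ in Hausdorff distance. Together with fact 1, this shows that $C(g_k)\to C(g)$ along $\tau_k$. Lemma A.3 concludes the argument.

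(b) Choose $u\in D$ with $R(u)=0$, and lifts $v_k$. Then $R_k(v_k)\to0$ and $\lambda_k\le d(g_k)+R_k(v_k)\to0$. In both cases of the definition of $C(g_k)$,
$$R_k(u_{\mathcal X}(g_k))\le R_k(v_k)+\lambda_k\big(b_k(v_k)+1\big)\to0.\qquad∎$$

*Proof of Theorem 2.6.* Put
$$\mu(g)=x(g)+u_{\mathsf{HG}}(g),\qquad\gamma(g)=u_{\mathsf{WPG}}(g),\qquad\xi(g)=Z_{\mu(g)/\gamma(g),\,\gamma(g)}(g).$$
We study $\xi=(P,H,N)$ and normalize it at the end. The masses of $\mu(g)$ and the entries of $\gamma(g)$ are at least $1$. So (2.1), (2.2) and (A.2) give
$$\|H(g)\|\le K\operatorname{dist}(\gamma(g)\cdot g,\mathsf{PG}),\qquad\|P(g)\|\le K\|\gamma(g)\|\,\|\operatorname{div}_{\mu(g)}g\|. \tag{A.7}$$
The last factors are the residuals of the two selected points. Hence $H=0$ on $\mathsf{WPG}$ and $P=0$ on $\mathsf{HG}$. The converse implications hold for every weighted rule, so $\xi$ satisfies (b).

Let $(g_k,\pi_k)$ approach $g$. Suppose first that the sequence is constant or that $g\notin\overline{\mathsf{WPG}}\cup\overline{\mathsf{HG}}$. By Lemma A.6(a), $\gamma(g_k)\to\gamma(g)$ and $\|\pi_k\mu(g_k)-\mu(g)\|_g\to0$. Then $(\gamma(g_k)\cdot g_k,\pi_k)$ approaches $\gamma(g)\cdot g$. Since $\|\cdot\|_{\gamma(g)\cdot g}\le\|\gamma(g)\|\,\|\cdot\|_g$, Lemma A.2 applies to this sequence with the measures $\mu(g_k)/\gamma(g_k)$. By (2.2), we get $\|\xi(g_k)-\pi_k^*\xi(g)\|\to0$.

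Thus $\xi$ is independent of the choice of centers, commutes with expansions, and is stable outside the two closures. It commutes with pseudo-translations, since they do not affect the construction of the weights.

Suppose next that $g\in\mathsf{WPG}$. Lemma A.6(b) and (A.7) give $\|H(g_k)\|\to0$, while $H(g)=0$. As $P+H$ differs from the game by a nonstrategic game, $\xi$ is strategically stable at $g$.

Suppose finally that $g\in\mathsf{HG}\setminus\mathsf{WPG}$, with $\operatorname{div}_\nu g=0$ for a measure vector $\nu$. For $t=(t^i,s^{-i})\neq s$, put
$$X(s,t)=\nu^i(t^i)\Big(\prod_j\nu^j(s^j)\Big)\big(g^i(t)-g^i(s)\big).$$
This flow is antisymmetric and nonzero, and $\sum_tX(s,t)=0$ for all $s$. Every profile entered by a positive edge is therefore left by one. So $g$ has a cycle of strictly profitable deviations. The cycle persists in a neighborhood of $g$, whence $g\notin\overline{\mathsf{WPG}}$. By Lemma A.6(a), $\gamma(g_k)$ is bounded. Lemma A.6(b) and (A.7) now give $\|P(g_k)\|\to0$, and $\xi$ is again strategically stable at $g$.

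These cases cover all games outside $\operatorname{fr}\mathsf{WPG}\cup\operatorname{fr}\mathsf{HG}$. Constant scalings preserve the two classes and their closures. Case (I) of Lemma A.4 therefore turns $\xi$ into a rule satisfying (a), (b) and (c).

Now take any rule satisfying (b), and let $g_k\to g$ with $g_k\in\mathsf{WPG}$ and $g\notin\mathsf{WPG}$. Then $H(g_k)=0$. On the other hand $|H(g)|\ge\|H(g)\|>0$, because $H(g)$ is normalized. So the rule is not strategically continuous at $g$. The same argument applies to $P$ and $\mathsf{HG}$. ∎

*Proof of Theorem 2.7.* Put $\gamma(g)=u_{\mathsf{GPG}}(g)$ and $\xi(g)=\gamma(g)^{-1}\cdot\zeta_0(\gamma(g)\cdot g)$. This is a rule by (2.2), and it commutes with pseudo-translations. The first inequality in (A.7) still holds. It gives (b) and, with Lemma A.6(b), strategic stability under duplications at the games of $\mathsf{GPG}$.

If $g\notin\overline{\mathsf{GPG}}$, or if the sequence is constant, Lemma A.6(a) and (A.6) give $\|\gamma(g_k)-\gamma(g)\circ\pi_k\|\to0$. Then $(\gamma(g_k)\cdot g_k,\pi_k)$ approaches $\gamma(g)\cdot g$. Since $\zeta_0$ is stable and $\gamma\ge1$, we get $\|\xi(g_k)-\pi_k^*\xi(g)\|\to0$.

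Scalings preserve $\mathsf{GPG}$ and its closure, so case (II) of Lemma A.4 yields the required rule. The last assertion is proved as in Theorem 2.6. ∎

### Proofs of Section 3.1

*Proof of Proposition 3.1.* Let $S^1=\{1,2\}$ and $S^j=\{-1,1\}$ for $j\ge2$. Let $h_r$ be the game in which player 1 receives $s^2$ if $s^1=r$, and all other payoffs are zero. A potential for $h_1$ could depend on $s^1$ only, whereas the preference of player 1 is reversed by $s^2$. Hence $h_1\notin\mathsf{GPG}$, and $H(h_1)\ne0$ under every rule.

(a) Let $A$ and $B$ be the restrictions of $H(h_1)$ to $s^1=1$ and to $s^1=2$. Define $\check h_r$ in the same way as $h_r$, but with $S^1=\{1,2,3\}$. Each $h_r$ and each $\check h_r$ is a duplication of $h_1$. Its harmonic component is therefore $A$ at $s^1=r$ and $B$ elsewhere. The games $h_1+h_2$ and $\check h_1+\check h_2+\check h_3$ are nonstrategic. Additivity would give $A+B=A+2B=0$, and so $H(h_1)=0$.

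(b) Doubling the payoffs of players $2,\dots,n$ leaves $h_1$ unchanged. Commutation would give $H^j(h_1)=0$ for $j\ge2$. A normalized $(\mu,\gamma)$-harmonic game $h$ satisfies $\sum_im^i\gamma^ih^i=0$, so again $H(h_1)=0$. ∎

### Proofs of Section 3.2

In the next lemma, rows and columns of matrices are regarded modulo constant vectors.

**Lemma A.7.** *Let $(A,B)$ be a two-player game with at least three columns. Multiply the columns $A_l$ of $A$ by positive numbers $\beta_l$. Then add, for both players, the midpoints of all pairs of pure strategies. If the resulting game is in $\mathsf{GPG}$ for every $\beta$, the columns of $A$ span a space of dimension at most one.*

*Proof.* Suppose that $A_1$ and $A_2$ are independent. Fix $\beta$, and let $\gamma$ and $\Psi$ be weights and a potential for the resulting game. Write $\Psi_l$ for column $l$ of $\Psi$, restricted to the original rows.

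The condition for player 1 gives $\Psi_l=\gamma^1(l)\beta_lA_l$. It also makes the column of $\Psi$ at the midpoint of $l$ and $l'$ a multiple of $\beta_lA_l+\beta_{l'}A_{l'}$. The condition for player 2 makes that column equal to $(\Psi_l+\Psi_{l'})/2$. Hence $\gamma^1(l)=\gamma^1(l')$ whenever $A_l$ and $A_{l'}$ are independent. Every nonzero column is independent of $A_1$ or of $A_2$. After rescaling $\gamma$ and $\Psi$, we thus have $\Psi_l=\beta_lA_l$ for all $l$.

Suppose that the rows of $B$ span a space of dimension at least two. The same argument shows that the rows of $\Psi$ are a common multiple of those of $B$. Then $\beta_1A_1-\beta_2A_2$ is a multiple of the fixed vector $B_1-B_2$. This cannot hold for every $\beta$.

Otherwise $\Psi(r,l)=u(r)v(l)+w(r)$ on the original strategies, for some functions $u,v,w$. The points $\beta_lA_l$ are then collinear. Take $\beta_1=\beta_2=t$ and $\beta_3=1$. Then $A_3$ lies on the line through $tA_1$ and $tA_2$ for every $t>0$. These lines are disjoint, a contradiction. ∎

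*Proof of Theorem 3.2.* Suppose that, for some $(\mu,\gamma)$, all the games $\pi^*(\beta\cdot p)$ belong to $\mathsf{GPG}$. Let $\Psi$ be a potential of $\gamma\cdot p$. For each $z=(s^3,\dots,s^n)$, Lemma A.7 applies to the game that $p$ induces between players 1 and 2. Therefore
$$\Psi(s^1,s^2,z)=u(s^1,z)\,v(s^2,z)+w(s^2,z)$$
for some functions $u,v,w$. Moreover, $h=\gamma\cdot g-(\Psi,\dots,\Psi)$ satisfies $\operatorname{div}_\mu h=0$.

By Lemma A.1, $\operatorname{div}_\mu$ has rank $q^n-1$ for every $\mu$. The pairs $(\mu,h)$ with $\operatorname{div}_\mu h=0$ thus form a smooth manifold of dimension $nq+nq^n-q^n+1$. The game $g$ is a smooth function of $(\mu,h,\gamma,u,v,w)$. These parameters range over a manifold of dimension
$$nq^n-q^n+(n+3)q^{n-1}+nq+1 .$$
For $q\ge2n+4$ this is less than $nq^n=\dim\mathcal G_S$. So such games $g$ form a null set.

Choose a regular game $g$ outside this set. A rule commuting with scalings and expansions at regular games would give $\pi^*(\beta\cdot P(g))=P(\pi^*(\beta\cdot g))\in\mathsf{GPG}$ for all $\beta$ and $\pi$. This contradicts the choice of $g$. ∎

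### Proofs of Section 3.3

*Proof of Proposition 3.4.* (a) Let $S^i=\{-1,1\}$, and identify a mixed strategy with its mean. For a skew-symmetric $4\times4$ matrix $A$ and $a\in(-1,1)^4$, put
$$g^i_{A,a}(s)=s^i\,(A(s-a))_i .$$
For the probability measures with means $a$, the divergence is $(s-a)^\top A(s-a)=0$. So $g_{A,a}\in\mathsf{HG}$.

Let $(\mu,\gamma)$, with $\gamma$ constant, be the weights used by the rule at this game. Since $P(g_{A,a})=0$, we have $\operatorname{div}_\mu(\gamma\cdot g_{A,a})=0$. Applying $Q_{\{i\}}$ for each $i$ gives $A(\bar\mu-a)=0$. If $A$ is invertible, then $\bar\mu=a$ and $N^i(g_{A,a})(s)=a_i(A(s-a))_i$.

Let $A$ tend to $A_0=(i-j)_{i,j}$ through invertible skew-symmetric matrices, which are dense in even dimension. Take $a=0$ or $a=\tfrac12(1,-1,-1,1)$. Both vectors lie in $\ker A_0$, so in both cases $g_{A,a}$ tends to the essential game $g_{A_0,0}$. The two limits $a_i(A_0s)_i$ of the nonstrategic components are different.

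(b) Player 1 chooses $r\in\{1,2,3,4\}$. Players 2, 3, 4, 5 choose $u,v,w,z\in\{-1,1\}$, respectively. Let $a_t=(0,\,t-1,\,-t-1,\,1)$ and $e_z=(z,-1,-1,1)$. Consider the regular game
$$g^1=u\,a_v(r),\qquad g^2=-u\,e_z(r),\qquad g^3=vw,\qquad g^4=-vw,\qquad g^5=-uz .$$
For $i\ge2$ the payoff $g^i$ is odd in $s^i$, so $\bar\mu^i(s^i)\Pi^ig^i(s)=2\bar\mu^i(1)\bar\mu^i(-1)g^i(s)$. Multiply the equation $\operatorname{div}_\mu(\gamma\cdot g)=0$ by $\prod_{j\ge2}\bar\mu^j(s^j)$ and put $x=\bar\mu^1$. It becomes
$$c^1(s^{-1})\,u\,\big(a_v(r)-\langle x,a_v\rangle\big)+\sum_{i\ge2}c^i(s^{-i})\,g^i(s)=0. \tag{A.8}$$
For fixed $\mu$, the vector $c$ ranges over all co-measure vectors as $\gamma$ does.

We first solve (A.8). Take $x=(2,2,1,3)/8$, so that $\langle x,a_t\rangle=t/8$. With $t=-z/2$, the number $a_t(r)-t/8$ has the sign of $e_z(r)$ and absolute value at least $1/16$. Set
$$c^1=1+tv,\qquad c^2=|a_t(r)-t/8-z/32|,\qquad c^5=1/32 .$$
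The sum of the terms of players 1, 2 and 5 does not depend on $w$, and its average over $v$ is zero. It therefore equals $v\,f(r,u,z)$ for some $f$. It is canceled by taking $c^3=M-wf$ and $c^4=M$ with $M>\|f\|$. Thus $g$ is $(\mu,\gamma)$-harmonic for suitable weights.

Now suppose that a rule commutes with relabelings and has $P(g)=0$. Its weights at $g$ satisfy (A.8). The game is unchanged by exchanging $r=2$ with $r=3$ while reversing the signs of $v$ and $w$. Hence so is $N^1(g)=u\langle x,a_v\rangle$. This means that $\langle x,a_v\rangle$ equals a number $\alpha$ independent of $v$.

Put $r=u=1$ in (A.8) and sum over $v$ and $w$. The terms of players 3 and 4 sum to zero, leaving
$$\alpha\sum_{v,w}c^1+z\sum_{v,w}(c^2+c^5)=0 .$$
For $z=1$ this gives $\alpha<0$, and for $z=-1$ it gives $\alpha>0$, a contradiction. ∎

## Appendix B. List of symbols

| Symbol | Meaning |
|---|---|
| $\mathcal G_S$ | games with profile set $S$ |
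| $\lVert g\rVert$, $\lvert g\rvert$ | largest absolute payoff, largest gain from a unilateral deviation |
| $\mu$, $\gamma$ | measure vector, co-measure vector |
| $\mathsf{PG}$, $\mathsf{WPG}$, $\mathsf{GPG}$ | $\gamma$-potential games with $\gamma\equiv1$, $\gamma$ constant, $\gamma$ arbitrary |
| $\mathsf{HG}$ | games that are $(\mu,1)$-harmonic for some $\mu$ |
| $\operatorname{fr}\mathcal X$ | $\overline{\mathcal X}\setminus\mathcal X$ |
| $Z_{\mu,\gamma}$ | the $(\mu,\gamma)$-decomposition |
| $\zeta=(P,H,N)$ | a rule and its components |
| $\pi$, $\iota$ | an expansion and a section of it |
| $\lVert\cdot\rVert_g$ | seminorm on weights induced by $g$ |
| $x(g)$ | completely mixed center of the set of mixed profiles |
| $u_{\mathcal X}(g)$ | weights selected for the class $\mathcal X$ |
| $\kappa_g$ | normalizing co-measure vector |
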